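# Robustness Certificates without Surplus Budget in Statistically Robust WDRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistically robust Wasserstein distributionally robust optimization (SR-WDRO) combines a Wasserstein radius with a Kullback–Leibler (KL) budget $\gamma$. Its training loss bounds the adversarial test loss of all models at once, but the known guarantees require a training radius strictly larger than the attack radius $\varepsilon$. We determine when this surplus is needed. On every compact metric space and for every $\gamma>0$, a training radius strictly *smaller* than $\varepsilon$ suffices if and only if some point of the support cannot be pushed to distance $\varepsilon$ from the support. On geodesic spaces, plain WDRO needs every point to have this property. For smooth densities on convex domains of dimension $m$, we bound the admissible reduction of the radius explicitly. It has order $\varepsilon\sqrt\gamma/m$ for $\gamma\le1$, and its leading constant is sharp. On the cube, certification at radius $\varepsilon$ takes $e^{O(m\log m)}$ samples for SR-WDRO and $e^{\Theta(m^2)}$ for WDRO. Finally, for $\ell_q$ attacks on full-dimensional data, we show that the surplus $\sigma$ and the KL budget act through $\sigma+\sqrt\gamma$, and we find the threshold for this quantity up to constants.

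## 1 Introduction

A robust training loss serves as a certificate when it bounds the loss on attacked test data, whichever model is selected. Liu et al. (2025) introduced SR-WDRO for this purpose. Given the empirical distribution $\mathcal D_n$ of $n$ independent samples from $\mathcal D$, its objective is

$$\mathcal L_{r,\gamma}(L,\mathcal D_n)=\sup_{\nu\in\mathcal U_{r,\gamma}(\mathcal D_n)}\mathbb E_\nu L,\qquad \mathcal U_{r,\gamma}(\mu)=\{\nu:\exists Q,\ \mathrm W_p(\mu,Q)\le r,\ \mathrm{KL}(Q,\nu)\le\gamma\}.$$

The case $\gamma=0$ is WDRO. Their robustness certificate states that, for $r=\varepsilon+\sigma$ with $\sigma>0$,

$$\mathbb E_{\mathcal D}\Big[\max_{z'\in\mathbb B(z,\varepsilon)}L(z')\Big]\le\mathcal L_{r,\gamma}(L,\mathcal D_n)\quad\text{for all losses }L\tag{1}$$

with high probability. The bound becomes vacuous as $\sigma\to0$, and they conclude that training generally needs a larger budget than the attack.

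This conclusion is plausible. If the attacker translates the data by $\varepsilon$, it uses up the whole Wasserstein radius and leaves nothing for sampling error. The KL step cannot make up for this by moving mass, since $\mathrm{KL}(Q,\nu)<\infty$ forces $Q\ll\nu$. We ask: **is the surplus $\sigma$ necessary, or can the statistical budget pay for it?**

We show that the statistical budget can pay for it, with room to spare. A pointwise attacker must respect its budget at every point, whereas $\mathrm W_p$ charges only the average. If some data lie closer than $\varepsilon$ to the attacked distribution, reweighting shifts mass to these short trips, and the saving is available everywhere else. Our contributions are as follows.

- We characterize the distributions for which the surplus can be negative (Theorem 4). They include every distribution with a density. Data on a low-dimensional manifold of large reach do need a surplus.
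- We compute how much radius the KL budget buys on convex domains, with a sharp leading constant (Theorems 7 and 8).
- We separate SR-WDRO from both of its ingredients. For bounded densities and unclipped $\ell_q$ attacks, (1) at $r=\varepsilon$ fails on *every* sample for WDRO and for KL-reweighted adversarial training. It holds with high probability for SR-WDRO (Proposition 6 and Theorem 9).
- We prove matching upper and lower bounds on the budgets required at sample size $n$ (Theorem 9).

## 2 Related Works

**Certificates for all losses.** Besides Liu et al. (2025), the closest result is that of Bennouna et al. (2023). They combine KL with pointwise perturbations and require the test perturbations to lie in the interior of the training perturbation set. Liu, Van Parys and Lam (2023) studied the Wasserstein–KL set for $p=1$ and proved that it covers the clean distribution at an exponential rate. These results use a positive surplus to absorb sampling error. To our knowledge, whether it can be removed has not been studied.

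**Restricted model classes.** Azizian et al. (2023) and Le and Malick (2024) prove exact WDRO bounds at a radius determined by the complexity of the loss class. Birrell and Shen (2026) prove concentration inequalities for objectives combining transport and reweighting, with an additive complexity term. We impose no complexity bound and allow no additive term. It is well known that Wasserstein risk dominates pointwise adversarial risk around the *same* distribution (Staib and Jegelka, 2017; Khim and Loh, 2018).

**Parallel sets and empirical transport.** Theorem 7 uses a weighted version of the inequality of Kneser (1951) for parallel sets. Jog (2020) applied related reverse isoperimetric inequalities to the estimation of adversarial risk. Theorem 9 builds on the use of convex-function entropy and smoothed costs in empirical transport (Chizat et al., 2020; Manole and Niles-Weed, 2021; Hundrieser et al., 2022). Its lower bound adapts the volume argument of Dudley (1969). The additional step here replaces transport potentials by finitely many distance functions, which changes the exponents.

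## 3 Preliminaries

**Notations.** Let $(\mathcal Z,\mathrm d)$ be a compact metric space of diameter $\Delta$, with closed balls $\mathbb B(x,t)\subset\mathcal Z$. For closed $F$, put $F^t=\{x\in\mathcal Z:\mathrm d(x,F)\le t\}$. Let $S$ be the support of $\mathcal D$. Unless stated otherwise, $\varepsilon>0$, $1\le p<\infty$ and $0\le\gamma<\infty$. We write $\mathrm{KL}(Q,\nu)=\int\log(dQ/d\nu)\,dQ$, which is infinite unless $Q\ll\nu$. Positive constants $c,C$ may change from line to line.

Let $\mathcal A$ be the set of attacked distributions: the laws of $Y$ over all pairs $(X,Y)$ with $X\sim\mathcal D$ and $\mathrm d(X,Y)\le\varepsilon$ almost surely.

**Definition 1 (Certificate).** $\mathrm{Cert}(r,\gamma)$ is the event that (1) holds for every bounded upper semicontinuous $L:\mathcal Z\to\mathbb R$.

**Definition 2 (Trapped point).** A point $x\in S$ is *trapped* if every $y\in\mathbb B(x,\varepsilon)$ satisfies $\mathrm d(y,S)<\varepsilon$.

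Thus $x$ is trapped when $S$ has no exterior ball of radius $\varepsilon$ touching it at $x$.

## 4 Certified Robustness without Surplus Budget

Section 4.1 reduces the certificate to one number. Section 4.2 determines when this number is below $\varepsilon$, and Section 4.3 determines by how much. Proofs are in Appendices A.1–A.3.

### 4.1 The critical radius

Define

$$R_\gamma(\mu)=\sup_{\nu\in\mathcal A}\ \min_{Q:\,\mathrm{KL}(Q,\nu)\le\gamma}\mathrm W_p(\mu,Q).$$

For continuous $g$ and bounded $h$, let

$$\hat g(x)=\min_y\{g(y)+\mathrm d^p(x,y)\},\qquad g_\varepsilon(x)=\min_{\mathbb B(x,\varepsilon)}g,\qquad\Phi_\gamma(h)=\sup_{\mathrm{KL}(Q,\mathcal D)\le\gamma}\mathbb E_Qh.$$

The last quantity is the entropic value-at-risk (Ahmadi-Javid, 2012). Let $\mathcal G$ be the set of continuous $g:\mathcal Z\to[0,\Delta^p]$ with $\min g=0$.

**Proposition 3 (Critical radius).** *$\mathrm{Cert}(r,\gamma)$ holds if and only if $r\ge R_\gamma(\mathcal D_n)$. When it fails, it fails for a continuous loss. Moreover,*

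$$R_\gamma(\mu)^p=\sup_{g\in C(\mathcal Z)}\{\mathbb E_\mu\hat g-\Phi_\gamma(g_\varepsilon)\},\tag{2}$$

*and the supremum may be restricted to $\mathcal G$.*

By definition, $R_\gamma(\mathcal D)\le\varepsilon$ and $|R_\gamma(\mathcal D_n)-R_\gamma(\mathcal D)|\le\mathrm W_p(\mathcal D_n,\mathcal D)$. Sanov's theorem therefore gives a sharp transition. Up to a probability exponentially small in $n$, the certificate holds at any fixed $r>R_\gamma(\mathcal D)$ and fails at any fixed $r<R_\gamma(\mathcal D)$. A violation of (1) survives small uniform changes of $L$, so our negative results apply to every class of losses that is dense in $C(\mathcal Z)$.

### 4.2 When the surplus can be removed

**Theorem 4 (Trapping criterion).**

*(i) If some point of $S$ is trapped, there is $c>0$ such that*

$$R_\gamma(\mathcal D)\le\varepsilon-c\sqrt{\min(\gamma,1)}\quad\text{for all }\gamma.$$

*Hence, for every $\gamma>0$, the certificate holds at some $r<\varepsilon$ with probability $1-e^{-\Omega(n)}$.*

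*(ii) If no point is trapped, then $R_\gamma(\mathcal D)=\varepsilon$ and $R_\gamma(\mathcal D_n)\ge\varepsilon$ almost surely, for all $n$ and $\gamma$. If also $\mathcal D\{x:\mathrm d(x,y)=\varepsilon\}=0$ whenever $\mathrm d(y,S)=\varepsilon$, then $\mathrm{Cert}(\varepsilon,\gamma)$ has probability zero for all $n$ and $\gamma$.*

*(iii) If $\mathcal Z$ is geodesic, the critical radius of WDRO satisfies*

$$R_0(\mathcal D)^p=\max_{y\in\mathcal Z}\ \mathbb E_{X\sim\mathcal D}\min\{\mathrm d(X,y),\varepsilon\}^p.\tag{3}$$

*In this case $R_0(\mathcal D)<\varepsilon$ if and only if every point of $S$ is trapped.*

An arbitrarily small KL budget thus changes the requirement from "every point" to "one point". Parts (i) and (ii) also cover labelled data with a large cost for changing labels.

**Remark 5 (Dimension of the data).** In $\mathbb R^m$ with any norm, every Lebesgue density point $x$ of $S$ is trapped. Indeed, an exterior ball touching $x$ would occupy at least a fraction $2^{-m}$ of every small ball around $x$. So (i) applies whenever $S$ has positive volume.

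In contrast, let $S$ be a smooth Euclidean submanifold of positive codimension and reach greater than $\varepsilon$, whose $\varepsilon$-neighbourhood lies in $\mathcal Z$. Every point escapes along a normal, and each $y$ at distance $\varepsilon$ from $S$ has a unique nearest point. All of (ii) then applies to any nonatomic $\mathcal D$.

The next result quantifies this obstruction and shows that $p<\infty$ is essential.

**Proposition 6 (Necessary surplus).** *Let $\mathcal Z$ be a subset of a normed space $\mathbb R^m$ that contains the closed $\varepsilon$-neighbourhood of $S$ in $\mathbb R^m$.*

*(i) If the norm is Euclidean and $\mathcal D$ has a bounded density on an affine subspace of dimension $1\le k<m$, then almost surely $R_\gamma(\mathcal D_n)\ge\varepsilon+c\,(ne^{2\gamma})^{-2/k}$, with $c$ independent of $n$ and $\gamma$.*

*(ii) If $\mathcal D$ has no atoms and $\mathrm W_p$ is replaced by $\mathrm W_\infty$, then $\mathrm{Cert}(\varepsilon,\gamma)$ fails for every sample and every $\gamma$.*

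The objective in (ii) is KL-reweighted adversarial training, which is the objective of Bennouna et al. (2023) with poisoning level zero.

### 4.3 How much radius the KL budget buys

Let $\tau_\gamma\in[0,1)$ be the solution of

$$-\log(1-\tau)-\tau=\gamma.$$

Then $\tau_\gamma\sim\sqrt{2\gamma}$ as $\gamma\to0$. The default value $\gamma=0.1$ of Liu et al. (2025) gives $\tau_\gamma\approx0.38$.

**Theorem 7 (Radius reduction).** *Let $\mathcal Z\subset\mathbb R^m$ be a convex body with any norm. Let $\mathcal D$ have density $e^{-V}$ on $\mathcal Z$, where $V$ is $\Lambda$-Lipschitz, and put $N=m+\Lambda\varepsilon$. Then*

$$R_\gamma(\mathcal D)\le\varepsilon\Big(1+\frac{p\,\tau_\gamma}{N}\Big)^{-1/p}.$$

The bound does not involve the shape or size of $\mathcal Z$. The cube shows that its constant is sharp and that WDRO behaves very differently. Let $n_\gamma(m)$ be the least integer such that $\mathbb P(\mathrm{Cert}(\varepsilon,\gamma))\ge1/2$ for all $n\ge n_\gamma(m)$.

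**Theorem 8 (Sharpness and separation).** *Let $\mathcal D$ be uniform on $\mathcal Z=[0,1]^m$ with the $\ell_\infty$ norm. Fix $p$, $\gamma>0$ and $0<\varepsilon<1$.*

*(i) For SR-WDRO,*

$$\tau_\gamma\le\liminf_{m\to\infty}m\Big(1-\frac{R_\gamma(\mathcal D)}\varepsilon\Big)\le\limsup_{m\to\infty}m\Big(1-\frac{R_\gamma(\mathcal D)}\varepsilon\Big)\le\frac{\tau_\gamma}{1-\varepsilon}.$$

*(ii) For WDRO, $R_0(\mathcal D)^p=\varepsilon^p\big(1-\frac{p}{m+p}\varepsilon^m\big)$.*

*(iii) If $\varepsilon\le1/8$, then $\log n_\gamma(m)=O(m\log m)$, while $\log n_0(m)=\Theta(m^2)$.*

Since $\varepsilon$ can be arbitrarily small in (i), the constant $\tau_\gamma$ in Theorem 7 cannot be increased for any $\gamma>0$ or any $p$.

## 5 The Finite-Sample Threshold

We now fix the dimension and let both budgets depend on $n$. For the $\ell_q$ norm on $\mathbb R^m$, put

$$\alpha=\begin{cases}\min(q,2),&1\le q<\infty,\\1,&q=\infty,\end{cases}\qquad\qquad s=\frac{m-1}{\alpha}+\frac12\mathbf 1\{p>1\}.$$

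**Theorem 9 (Sharp budget trade-off).** *Let $\mathcal Z\subset\mathbb R^m$ be a convex body with the $\ell_q$ norm, where $m>2\alpha+1$. Suppose that $\mathcal D$ has a bounded density and that $\mathcal Z$ contains the closed $\varepsilon$-neighbourhood of $S$ in $\mathbb R^m$. There are $c,C>0$, depending only on $\mathcal Z,\mathcal D,p,q,\varepsilon$, such that for all $n\ge1$ and $\sigma,\gamma\in[0,1]$:*

*(i) If $\sigma+\sqrt\gamma\le c\,n^{-1/s}$, then $\mathrm{Cert}(\varepsilon+\sigma,\gamma)$ fails for every sample.*

*(ii) If $\sigma+\sqrt\gamma\ge C\,n^{-1/s}$, then it holds with probability at least $1-e^{-cn(\sigma+\sqrt\gamma)^2}$.*

The proof is in Appendix A.4. In particular, the least KL budget that removes the surplus has order $n^{-2/s}$. For the usual attacks, the threshold $n^{-1/s}$ is as follows.

| Attack norm | $p=1$ | $1<p<\infty$ |
|---|---|---|
| $\ell_2$, $m\ge6$ | $n^{-2/(m-1)}$ | $n^{-2/m}$ |
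| $\ell_\infty$ or $\ell_1$, $m\ge4$ | $n^{-1/(m-1)}$ | $n^{-2/(2m-1)}$ |

**Remark 10 (Comparison with known rates).** In this setting, the certificate of Liu et al. (2025) is nontrivial only if $\sigma\gtrsim(n\gamma)^{-1/(pm)}$. The triangle inequality and Fournier and Guillin (2015) give a sufficient surplus of order $n^{-1/m}$ when $m>2p$. For the empirical cost between arbitrary measures, Manole and Niles-Weed (2021) obtain $n^{-\min(2,p,q)/m}$ for finite $q$. They improve this to $n^{-2/m}$ for disjoint convex domains and $q\ge2$. For the one-sided quantity that governs (1), our rate is faster even than $n^{-\alpha/m}$, except when $\alpha=2$ and $p>1$, where the two agree.

## 6 Conclusions

Whether SR-WDRO needs a surplus radius is a geometric property of the support. One trapped point lets the KL budget replace the surplus and bring the training radius below the attack radius. This effect comes from combining reweighting with an average transport constraint.

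**Limitations and future works.** Our results concern the exact objective and do not cover the approximations used in training. The lower bounds show that (1) is violated, but the violation may be small. Uniformity over all losses makes our sample sizes at least exponential in the dimension. We have not determined the threshold for $m\le2\alpha+1$, or the behaviour at exactly $r=\varepsilon$ when no point is trapped and spheres carry mass.

## A Appendix

### A.1 Proof of Proposition 3

We use two standard facts. KL is jointly convex and weakly lower semicontinuous. An upper semicontinuous function has a maximizer over $\mathbb B(x,\varepsilon)$ that can be chosen as a Borel function of $x$.

By the second fact, the left side of (1) equals $\max_{\nu\in\mathcal A}\mathbb E_\nu L$. Hence $\mathcal A\subset\mathcal U_{r,\gamma}(\mathcal D_n)$ implies the certificate.

The pairs $(Q,\nu)$ defining $\mathcal U_{r,\gamma}(\mathcal D_n)$ form a convex, weakly compact set, so $\mathcal U_{r,\gamma}(\mathcal D_n)$ is convex and weakly compact. If some $\nu\in\mathcal A$ lies outside it, the Hahn–Banach theorem gives a continuous $L$ with $\mathbb E_\nu L>\mathcal L_{r,\gamma}(L,\mathcal D_n)$. The certificate is therefore equivalent to the inclusion. The inclusion is equivalent to $r\ge R_\gamma(\mathcal D_n)$, because the minimum defining $R_\gamma$ is attained.

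Next, Kantorovich duality gives

$$\mathrm W_p^p(\mu,Q)=\sup_{g\in C(\mathcal Z)}\{\mathbb E_\mu\hat g-\mathbb E_Qg\}.$$

The expression is concave and continuous in $g$, and affine and weakly continuous in $Q$. Sion's minimax theorem yields

$$R_\gamma(\mu)^p=\sup_g\Big\{\mathbb E_\mu\hat g-\inf_{\nu\in\mathcal A}\ \sup_{\mathrm{KL}(Q,\nu)\le\gamma}\mathbb E_Qg\Big\}.$$

For a bounded random variable $h$ on any probability space with measure $P$,

$$\sup_{\mathrm{KL}(Q,P)\le\gamma}\mathbb E_Qh=\sup\Big\{\int t\,d\pi(t):\mathrm{KL}(\pi,h_\#P)\le\gamma\Big\}.\tag{4}$$

Data processing gives "$\le$", and the choice $dQ/dP=(d\pi/dh_\#P)\circ h$ gives "$\ge$". So this functional depends only on the law of $h$, and it is clearly monotone in $h$. Every attack satisfies $g(Y)\ge g_\varepsilon(X)$, with equality for a minimizing selection. The infimum over $\nu$ is therefore $\Phi_\gamma(g_\varepsilon)$, which proves (2).

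Adding a constant to $g$ does not change the objective, so assume $\min g=0$. Replacing $g$ by $\min(g,\Delta^p)$ then leaves $\hat g$ unchanged and does not increase $g_\varepsilon$. ∎

### A.2 Proofs for Section 4.2

Call a bounded Borel function $f$ *admissible for $g$* if

$$f(x)\le g(y)+\max\{\mathrm d(x,y),\varepsilon/2\}^p\quad\text{whenever }\mathrm d(x,y)\le\varepsilon.$$

In particular, $\hat g$ is admissible for $g$.

**Lemma 11.** *If some point is trapped, there is $c>0$ such that, for all $\gamma$, all continuous $g$ and all $f$ admissible for $g$,*

$$\mathbb E_{\mathcal D}f-\Phi_\gamma(g_\varepsilon)\le\varepsilon^p-c\sqrt{\min(\gamma,1)}.$$

*Proof.* Let $x_0$ be trapped. By compactness, there is $\eta\in(0,\varepsilon/2]$ such that $\mathrm d(y,S)\le\varepsilon-2\eta$ for all $y\in\mathbb B(x_0,\varepsilon+\eta)$. Compactness of $S$ also gives $b_0:=\inf_{x\in S}\mathcal D(\mathbb B(x,\eta))>0$.

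Let $y_*$ minimize $g$ on $\mathbb B(x_0,\varepsilon+\eta)$, and choose $x_1\in S$ with $\mathrm d(x_1,y_*)\le\varepsilon-2\eta$. Then

$$g_\varepsilon\ge g(y_*)\ \text{ on }\mathbb B(x_0,\eta),\qquad f\le g(y_*)+(\varepsilon-\eta)^p\ \text{ on }\mathbb B(x_1,\eta),$$

and $g_\varepsilon\ge f-\varepsilon^p$ everywhere.

Let $P_i$ be $\mathcal D$ conditioned on $\mathbb B(x_i,\eta)$. Put $\theta=b_0\sqrt{\min(\gamma,1)/2}$ and $Q=(\mathcal D-\theta P_1)+\theta P_0$. The measure in parentheses is nonnegative because $\theta\le b_0$. Moreover,

$$\mathrm{KL}(Q,\mathcal D)\le\chi^2(Q,\mathcal D)\le2\theta^2/b_0\le\gamma.$$

Consequently,

$$\Phi_\gamma(g_\varepsilon)\ge\int(f-\varepsilon^p)\,d(\mathcal D-\theta P_1)+\theta g(y_*)\ge\mathbb E_{\mathcal D}f-\varepsilon^p+\theta\big[\varepsilon^p-(\varepsilon-\eta)^p\big].\qquad∎$$

**Proof of Theorem 4.** (i) Apply Lemma 11 with $f=\hat g$ in (2).

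(ii) Choose a Borel map $T$ with $T(x)\in\mathbb B(x,\varepsilon)$ and $\mathrm d(T(x),S)=\varepsilon$ for all $x\in S$. Let $\nu=T_\#\mathcal D\in\mathcal A$. Every $Q\ll\nu$ is carried by points at distance $\varepsilon$ from $S$. Thus $R_\gamma(\mu)\ge\varepsilon$ for every $\mu$ supported on $S$.

Under the additional assumption, the first sample $X_1$ satisfies

$$\mathbb E\,\nu(\mathbb B(X_1,\varepsilon))=\int\mathcal D(\mathbb B(y,\varepsilon))\,d\nu(y)=0.$$

So, almost surely, every coupling of $\mathcal D_n$ with any $Q\ll\nu$ moves all mass at least $\varepsilon$, and moves the mass at $X_1$ strictly farther. The minima over couplings and over $Q$ are attained, so $R_\gamma(\mathcal D_n)>\varepsilon$.

(iii) If $y$ is a global minimizer of $g$, then

$$\hat g(x)-g_\varepsilon(x)\le\min\{\mathrm d(x,y),\varepsilon\}^p.$$

Together with (2), this proves "$\le$" in (3).

Conversely, fix $y$ and let the attack minimize $\mathrm d(\cdot,y)$ over each ball. Since $\mathcal Z$ is geodesic, $\mathrm d(Y,y)=(\mathrm d(X,y)-\varepsilon)_+$. Pushing forward by the 1-Lipschitz map $\mathrm d(\cdot,y)$ does not increase $\mathrm W_p$. On the line, the monotone map $t\mapsto(t-\varepsilon)_+$ is optimal. This proves "$\ge$".

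By (3), $R_0(\mathcal D)=\varepsilon$ exactly when some $y$ has $\mathrm d(y,S)\ge\varepsilon$. An untrapped point supplies such a $y$. Conversely, given such a $y$, follow a geodesic towards it from a nearest point $x\in S$ for length $\varepsilon$. The endpoint is at distance $\varepsilon$ from $S$, so $x$ is not trapped. ∎

**Proof of Proposition 6.** (i) Let $\nu$ be the translate of $\mathcal D$ by a normal vector of length $\varepsilon$. Let $A$ be the set of points within distance $t$ of a translated sample. Then $\nu(A)\le Cnt^k\le e^{-2\gamma}/4$ for $t=c(ne^{2\gamma})^{-1/k}$.

Data processing gives $\mathrm{KL}(Q,\nu)\ge Q(A)\log(1/\nu(A))-\log2$, so $\mathrm{KL}(Q,\nu)\le\gamma$ implies $Q(A)\le1/2$. By Pythagoras,

$$\mathrm W_p(\mathcal D_n,Q)\ge\mathrm W_1(\mathcal D_n,Q)\ge\tfrac12\big(\varepsilon+\sqrt{\varepsilon^2+t^2}\big)\ge\varepsilon+ct^2.$$

(ii) Attack by $x\mapsto x+\varepsilon(x-X_1)/\|x-X_1\|$. The resulting $\nu$ gives no mass to $\mathbb B(X_1,\varepsilon)$. Every $Q$ with $\mathrm W_\infty(\mathcal D_n,Q)\le\varepsilon$ gives this ball mass at least $1/n$, so $\mathrm{KL}(Q,\nu)=\infty$. Since $\mathrm W_\infty$-balls are convex and weakly closed, the separation argument of Appendix A.1 applies. ∎

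### A.3 Proofs for Section 4.3

**Lemma 12 (Weighted Kneser inequality).** *In the setting of Theorem 7, every nonempty closed $F\subset\mathcal Z$ and every $\lambda\in(0,1]$ satisfy*

$$\mathcal D(F^{\lambda\varepsilon})\ge\lambda^N\mathcal D(F^\varepsilon).$$

*Proof.* Take a finite $\zeta$-net $\{y_i\}\subset F$, and put $\rho=\varepsilon+\zeta$ and $a=\lambda\varepsilon/\rho$. Partition $\mathcal Z$ into the Voronoi cells $C_i$ of the net, breaking ties by least index.

By convexity of $\mathcal Z$ and the triangle inequality, the homothety $x\mapsto y_i+a(x-y_i)$ maps $C_i$ into itself. It therefore maps $C_i\cap\mathbb B(y_i,\rho)$ into $C_i\cap F^{\lambda\varepsilon}$. On this set it multiplies volume by $a^m$, and it multiplies the density by at least $e^{-\Lambda(1-a)\rho}\ge a^{\Lambda\rho}$.

The sets $C_i\cap\mathbb B(y_i,\rho)$ cover $F^\varepsilon$. Summing over $i$ gives $\mathcal D(F^{\lambda\varepsilon})\ge a^{m+\Lambda\rho}\mathcal D(F^\varepsilon)$. Let $\zeta\to0$. ∎

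**Proof of Theorem 7.** Fix a continuous $g$. Let $\psi$ and $\hat\psi$ be the lower quantile functions of $g_\varepsilon$ and $\hat g$ under $\mathcal D$.

For $0<v\le w<1$, let $F=\{g\le\psi(w)\}$. Then $F^\varepsilon=\{g_\varepsilon\le\psi(w)\}$ has mass at least $w$. With $\lambda=(v/w)^{1/N}$, Lemma 12 shows that $F^{\lambda\varepsilon}$ has mass at least $v$. On this set, $\hat g\le\psi(w)+(\lambda\varepsilon)^p$. Hence

$$\hat\psi(v)\le\psi(w)+\varepsilon^p(v/w)^{p/N}.$$

Take $w=v^{1-\tau}$ with $\tau=\tau_\gamma$, and integrate over $v$. If $\xi$ is uniform on $(0,1)$, we obtain

$$\mathbb E_{\mathcal D}\hat g\le\mathbb E\,\psi(\xi^{1-\tau})+\frac{\varepsilon^p}{1+p\tau/N}.$$

The variable $\xi^{1-\tau}$ has density $(1-\tau)^{-1}w^{\tau/(1-\tau)}$. Its KL divergence from the uniform law is $-\log(1-\tau)-\tau=\gamma$. Since $\psi(\xi)$ has the law of $g_\varepsilon$, data processing and (4) give $\mathbb E\,\psi(\xi^{1-\tau})\le\Phi_\gamma(g_\varepsilon)$. Now apply (2). ∎

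**Proof of Theorem 8.** (i) The first inequality follows from Theorem 7. For the last one, it suffices to take $p=1$, because $R_\gamma$ is nondecreasing in $p$.

Let $\rho=1/(\lceil1/\varepsilon\rceil-1)$, so that $\varepsilon<\rho\le\varepsilon/(1-\varepsilon)$. Let $g$ be the distance to $(2\rho\mathbb Z)^m\cap\mathcal Z$. Then $\hat g=g$ and $g_\varepsilon=(g-\varepsilon)_+$.

Under $\mathcal D$, the function $g$ is the maximum of $m$ independent uniform variables on $[0,\rho]$. Thus $g=\rho e^{-A/m}$ with $A$ standard exponential, and $\mathbb Eg=\rho m/(m+1)$. Write

$$g_\varepsilon=\rho-\varepsilon-\frac\rho mA_m,\qquad A_m=m\min\{1-e^{-A/m},\,1-\varepsilon/\rho\}.$$

Then $A_m\ge0$ and $A_m\to A$ in law. Put $t=\tau_\gamma/(1-\tau_\gamma)$. The Donsker–Varadhan inequality gives

$$\inf_{\mathrm{KL}(Q,\mathcal D)\le\gamma}\mathbb E_QA_m\ge\frac{-\log\mathbb Ee^{-tA_m}-\gamma}{t}\longrightarrow\frac{\log(1+t)-\gamma}{t}=1-\tau_\gamma.$$

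By (2),

$$m(\varepsilon-R_\gamma(\mathcal D))\le\rho\Big(\frac m{m+1}-\inf_Q\mathbb E_QA_m\Big)\le\rho\tau_\gamma+o(1).$$

(ii) For $t\le1$ we have $\mathcal D(\mathbb B(y,t))\ge t^m$, with equality at a corner. By (3), $R_0(\mathcal D)^p=\int_0^\varepsilon pt^{p-1}(1-t^m)\,dt$, which is the stated value.

(iii) *Upper bounds.* Partition the cube into $M^m$ equal cells and match mass within cells as far as possible. By Cauchy–Schwarz, the expected unmatched mass is at most $\sqrt{M^m/n}$. For $n\ge M^{m+2p}$ this gives $\mathbb E\,\mathrm W_p^p(\mathcal D_n,\mathcal D)\le2M^{-p}$, and hence $\mathbb P(\mathrm W_p(\mathcal D_n,\mathcal D)>4/M)\le1/2$.

Take $M=\lceil4/(\varepsilon-R_\gamma(\mathcal D))\rceil$. By (i), $M=O(m)$ for $\gamma>0$. By (ii), $M=O(m\varepsilon^{-m})$ for $\gamma=0$. Both upper bounds follow.

*Lower bound for WDRO.* Put $k=\lfloor m/2\rfloor$, $\delta=2^{-m/4}$ and $n=\lfloor\delta^{-k/2}\rfloor$, so that $\log n=\Theta(m^2)$. Let $\nu$ be the law of $Y$, where $Y_j=(X_j-\varepsilon)_+$ coordinatewise. Let $g(x)$ be the mean of the $k$ largest coordinates of $x$, and let $J(x)$ be their index set.

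We have $g(X)-g(Y)\ge0$. This difference equals $\varepsilon$ unless more than $m/2$ coordinates are below $\varepsilon$, which has probability at most $2^m\varepsilon^{m/2}\le2^{-m/2}$. Thus

$$\mathbb E_{\mathcal D}g-\mathbb E_\nu g\ge\varepsilon-2^{-m/2}.$$

Let $\omega(x,y)$ be the maximum minus the minimum of $x_j-y_j$ over $j\in J(x)$. The maximum of these $k$ numbers exceeds their mean by at least $\omega/k$, so

$$\|x-y\|_\infty\ge g(x)-g(y)+\omega(x,y)/k.\tag{5}$$

Call $x$ *separated* if its coordinates differ pairwise by more than $\delta$. This fails with $\mathcal D$-probability at most $m^2\delta=o(1)$. If $x$ is separated and $\omega(x,y)\le\delta$, at most one of the coordinates $y_j$, $j\in J(x)$, is zero. Under $\nu$ the coordinates are independent and have density at most one away from zero. Choosing the possibly zero coordinate and conditioning on its value gives

$$\nu\{y:\omega(x,y)\le\delta\}\le k(2\delta)^{k-1}=o(1/n).$$

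By the Markov and Chebyshev inequalities, with probability tending to one, at least three quarters of the samples are separated and $\mathbb E_{\mathcal D_n}g\ge\mathbb E_{\mathcal D}g-n^{-1/4}$. On this event, a union bound over the separated samples shows that every coupling of $\mathcal D_n$ and $\nu$ has $\omega>\delta$ with probability at least $3/4-o(1)$. For large $m$, (5) now gives

$$\mathrm W_p(\mathcal D_n,\nu)\ge\varepsilon-2^{-m/2}-n^{-1/4}+\frac\delta{2k}>\varepsilon.$$

Hence $n_0(m)>n$. ∎

### A.4 Proof of Theorem 9

Put $b=(m-1)/\alpha>2$. Constants may depend on $\mathcal Z,\mathcal D,p,q,\varepsilon$. Let $H(\mathcal F,\delta)$ be the logarithm of the $\delta$-covering number of $\mathcal F$ in the supremum norm. We use three published results.

- **Smoothness of $\ell_q$** (Lindenstrauss and Tzafriri, 1979, §1.e). For $\|w\|\ge a>0$ and all $v$,
$$0\le\|w+v\|+\|w-v\|-2\|w\|\le C_{a,q}\|v\|^\alpha.\tag{6}$$
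- **Convex-function entropy** (Bronshtein, 1976). On a fixed $k$-dimensional cube, the convex functions that are bounded by $B$ and $B$-Lipschitz have entropy at most $C(B/\delta)^{k/2}$.
- **Dudley's entropy bound.** For a class $\mathcal F$ of functions with values in $[0,B]$ and any $0<\delta\le B$,
$$\mathbb E\sup_{f\in\mathcal F}\int f\,d(\mathcal D_n-\mathcal D)\le C\Big(\delta+n^{-1/2}\int_\delta^B\sqrt{H(\mathcal F,u)}\,du\Big).$$

We first show that truncated distance functions have the entropy of functions of $m-1$ variables. For nonempty closed $F\subset\mathcal Z$, define $u_F=\max\{\mathrm d(\cdot,F),\varepsilon/8\}$ on $\mathcal Z$.

**Lemma 13.** *$H(\{u_F\},\delta)\le C\delta^{-b}$ for $0<\delta\le1$.*

*Proof.* Cover $\mathcal Z$ by finitely many closed axis-parallel cubes $K$ of side $a$. Choose $a$ so that the concentric cube $K'$ of side $3a$ has diameter at most $\varepsilon/8$. The function $u_F$ is the minimum of the functions $u_{F\cap K}$ over the nonempty intersections. It therefore suffices to treat $F\subset K$.

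On $K'$ we have $u_F=\varepsilon/8$. For $x\notin K'$, every segment from $x$ to $F$ meets $\partial K'$, so

$$\mathrm d(x,F)=\min_{z\in\partial K'}\{\|x-z\|+\mathrm d(z,F)\}.$$

Thus $\|u_F-u_{F'}\|_\infty\le\sup_{\partial K'}|\mathrm d(\cdot,F)-\mathrm d(\cdot,F')|$ for $F,F'\subset K$. It remains to cover the restrictions of $\mathrm d(\cdot,F)$ to each of the $2m$ facets of $K'$. Each facet has distance at least $a$ from $F$.

Let $\chi$ be a smooth, even probability density supported in the unit ball. Put $h=\delta^{1/\alpha}$, $\chi_h=h^{-m}\chi(\cdot/h)$ and $\varphi=\|\cdot\|*\chi_h$. Then $\varphi$ is 1-Lipschitz. Since $\nabla^2\chi_h$ is even and has integral zero,

$$\nabla^2\varphi(w)=\tfrac12\int\big(\|w+v\|+\|w-v\|-2\|w\|\big)\nabla^2\chi_h(v)\,dv.$$

For $\|w\|\ge a$, inequality (6) gives $|\varphi(w)-\|w\||\le C\delta$ and $\|\nabla^2\varphi(w)\|\le Ch^{\alpha-2}$.

On each facet, $\mathrm d(\cdot,F)$ is therefore within $C\delta$ of $\min_{y\in F}\varphi(\cdot-y)$. For a suitable $\Gamma=Ch^{\alpha-2}\ge1$, the function

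$$z\mapsto\Gamma\|z\|_2^2-\min_{y\in F}\varphi(z-y)$$

is convex on the facet, with supremum norm and Lipschitz constant at most $C\Gamma$. Bronshtein's theorem bounds the entropy of these functions by $C(\Gamma/\delta)^{(m-1)/2}=C\delta^{-b}$. Rescaling $\delta$ by a constant completes the proof. ∎

Next we replace $\hat g$ by a function built from few distance functions. Put $\beta=2^{p-1}$ and $\zeta_0=(\varepsilon/2)^p/4$. For $0<\zeta\le\zeta_0$, let $T_\zeta=\zeta\mathbb Z\cap[0,\Delta^p+\beta\varepsilon^p]$ and

$$\mathcal F_\zeta=\Big\{\min_{t\in T_\zeta}\big(t+\beta u_{F_t}^p\big):F_t\subset\mathcal Z\text{ nonempty and closed}\Big\}.$$

This class is bounded uniformly in $\zeta$. Since $|T_\zeta|\le C/\zeta$, Lemma 13 gives

$$H(\mathcal F_\zeta,\delta)\le C\zeta^{-1}\delta^{-b}.\tag{7}$$

**Lemma 14.** *There is $C_0\ge0$, with $C_0=0$ when $p=1$, such that for every $g\in\mathcal G$ and $\zeta\le\zeta_0$, some $f\in\mathcal F_\zeta$ satisfies $f\ge\hat g$ and $f-C_0\zeta^2$ is admissible for $g$.*

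*Proof.* Let $\tilde g(z)=\min_y\{g(y)+\beta\|z-y\|^p\}$, and define $f$ using the sets $F_t=\{\tilde g\le t\}$. These are nonempty because $\min g=0$.

Let $z\in F_t$, and let $y$ attain the minimum in $\tilde g(z)$. For every $x$,

$$t+\beta\|x-z\|^p\ge g(y)+\beta\big(\|z-y\|^p+\|x-z\|^p\big)\ge g(y)+\|x-y\|^p\ge\hat g(x).$$

Thus $f\ge\hat g$.

Now let $\|x-y\|\le\varepsilon$ and $\rho=\max\{\|x-y\|,\varepsilon/2\}$. For $\lambda\ge1/2$, the function $\lambda\mapsto g(y)+\beta(\lambda\rho)^p$ has derivative at least $(\varepsilon/2)^p$. It therefore takes a value $t\in T_\zeta$ at some

$$\lambda\in\big[\tfrac12,\ \tfrac12+\zeta(2/\varepsilon)^p\big]\subset\big[\tfrac12,\tfrac34\big].$$

The point $y+\lambda(x-y)$ lies in $F_t$. Since $(1-\lambda)\rho\ge\varepsilon/8$, we get $u_{F_t}(x)\le(1-\lambda)\rho$. Hence

$$f(x)\le g(y)+\rho^p\,\beta\big(\lambda^p+(1-\lambda)^p\big).$$

The factor $\beta(\lambda^p+(1-\lambda)^p)$ is identically one for $p=1$. For $p>1$ it is smooth on $[1/2,3/4]$, with value one and derivative zero at $1/2$. So the right side is at most $g(y)+\rho^p+C_0\zeta^2$. ∎

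**Proof of Theorem 9(ii).** By Remark 5, some point is trapped. Equation (2) and Lemmas 14 and 11 give

$$R_\gamma(\mathcal D_n)^p\le\varepsilon^p-c_1\sqrt\gamma+C_0\zeta^2+\sup_{f\in\mathcal F_\zeta}\int f\,d(\mathcal D_n-\mathcal D).$$

By (7) and Dudley's bound with $\delta=(n\zeta)^{-1/b}$, the supremum has expectation at most $C(n\zeta)^{-1/b}$. Here we used $b>2$, and the bound is trivial if $\delta$ exceeds the range of the class.

For $p=1$, take $\zeta=\zeta_0$ and note that $s=b$. For $p>1$, take $\zeta=\zeta_0n^{-1/(2s)}$ and note that $s=b+1/2$. In both cases,

$$C_0\zeta^2+C(n\zeta)^{-1/b}\le C_1n^{-1/s}.$$

By McDiarmid's inequality, with probability at least $1-e^{-cnt^2}$,

$$R_\gamma(\mathcal D_n)^p\le\varepsilon^p-c_1\sqrt\gamma+C_1n^{-1/s}+t.$$

Take $t=\frac12(c_1\sqrt\gamma+p\varepsilon^{p-1}\sigma)$. If the constant in the hypothesis is large enough, then $C_1n^{-1/s}\le t$. The right side is then at most $\varepsilon^p+p\varepsilon^{p-1}\sigma\le(\varepsilon+\sigma)^p$, and Proposition 3 applies. ∎

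**Proof of Theorem 9(i).** We first choose a unit vector $u$ and a linear functional $\ell$ with $\ell(u)=1$ such that

$$\|w\|-\ell(w)\ge c\,\|w-\ell(w)u\|^\alpha\qquad\text{for }\|w\|\le\Delta.\tag{8}$$

Write $\bar w$ for the mean of the coordinates of $w$.

- For $1\le q\le2$, take $u=e_1$ and $\ell(w)=w_1$. Then $\|w-w_1e_1\|^q=\|w\|^q-|w_1|^q\le q\Delta^{q-1}(\|w\|-|w_1|)$.
- For $2<q<\infty$, take $u=m^{-1/q}\mathbf 1$ and $\ell(w)=m^{1/q}\bar w$. With $v=\|w\|_2/\sqrt m$, we have $\|w\|\ge m^{1/q}v$ and $v-|\bar w|\ge\|w-\bar w\mathbf 1\|_2^2/(2m\Delta)$.
- For $q=\infty$, take $u=\mathbf 1$ and $\ell(w)=\bar w$. Then $\|w\|-\bar w\ge\max_j(w_j-\bar w)\ge\|w-\bar w\mathbf 1\|/m$.

Inequality (8) remains true for $(-u,-\ell)$. Given any sample, choose the sign so that $\mathbb E_{\mathcal D}\ell\ge\mathbb E_{\mathcal D_n}\ell$. Let $\nu\in\mathcal A$ be the translate of $\mathcal D$ by $\varepsilon u$.

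For $\|w\|\le\Delta$, define

$$e(w)=\big[\|w\|^p-\varepsilon^p-p\varepsilon^{p-1}(\|w\|-\varepsilon)\big]+p\varepsilon^{p-1}\big[\|w\|-\ell(w)\big].$$

Both brackets are nonnegative. For $p>1$, the first is at least $c(\|w\|-\varepsilon)^2$.

Let $\delta\le1$. By (8), $e(w)\le\delta$ implies $\|w-\ell(w)u\|\le C\delta^{1/\alpha}$. For $p>1$ it also implies $|\ell(w)-\varepsilon|\le C\sqrt\delta$. Hence the set $\{e\le\delta\}$ has volume at most $C\delta^s$.

Let $(X,Y)$ be any coupling of $\mathcal D_n$ and $\nu$. Since $\nu$ has a bounded density, a union bound over the samples gives

$$\mathbb P(e(Y-X)\le\delta)\le Cn\delta^s\le\tfrac12\qquad\text{for }\delta=c_2n^{-1/s}.$$

Our choice of sign gives $\mathbb E\,\ell(Y-X)\ge\varepsilon$. Therefore

$$\mathbb E\|Y-X\|^p=\varepsilon^p+p\varepsilon^{p-1}\big(\mathbb E\,\ell(Y-X)-\varepsilon\big)+\mathbb E\,e(Y-X)\ge\varepsilon^p+\delta/2,$$

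so $R_0(\mathcal D_n)^p\ge\varepsilon^p+\delta/2$.

Finally, Pinsker's inequality gives $\Phi_\gamma(g_\varepsilon)\le\Phi_0(g_\varepsilon)+\Delta^p\sqrt{\gamma/2}$ for all $g\in\mathcal G$. By (2),

$$R_\gamma(\mathcal D_n)^p\ge\varepsilon^p+\tfrac12c_2n^{-1/s}-\Delta^p\sqrt{\gamma/2}.$$

Since $(\varepsilon+\sigma)^p\le\varepsilon^p+C\sigma$, we have $R_\gamma(\mathcal D_n)>\varepsilon+\sigma$ whenever $\sigma+\sqrt\gamma\le cn^{-1/s}$ with $c$ small enough. Proposition 3 completes the proof. ∎
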